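\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Learning Which Subgraphs Generate a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a subgraph generated model, small subgraphs form at random and only their union is observed. We determine what one network reveals about the generating subgraphs when their shapes are unknown and nodes have unobserved types. Types are drawn independently from an arbitrary space, and linking probabilities are restricted only by bounds on expected degrees. Larger subgraphs have bounded size, and any given pair of nodes is unlikely to share one. We show that a linear combination of formation rates can be consistently estimated if and only if it is additive over the blocks of the subgraphs. Thus the rate of every 2-connected block can be learned, while the way blocks are joined at cut nodes cannot. Our estimator runs in polynomial time. For cliques, and for almost all graphs on $v$ nodes, it attains the minimax rate, which is $(\log n)^{-(v-2)}$ times the degree. The generating blocks can be selected from the data, with no list of candidates and no known size bound, if and only if the degree is $n^{o(1)}$. The proofs rest on an extrapolation theorem that holds uniformly over all separately exchangeable arrays.
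\end{abstract}

\maketitle

\section{Introduction}

Relationships are often created several at a time. Three households enter a risk-sharing arrangement, four researchers start a project, or a set of firms closes a cycle of trade. Chandrasekhar and Jackson (2025) built a statistical framework on this observation. In their subgraph generated models (SUGMs), links, triangles and other subgraphs form independently, and the researcher sees the union. They prove that the formation probabilities are identified, and give conditions under which one large network suffices to estimate them.

Their researcher must supply two things: the list of subgraphs that can form, and the node characteristics that govern formation, which are observed and discrete. They leave data-driven choice of the list and richer covariates as open problems. These two problems cannot be treated separately. Take any connected graph $H$. If nodes have suitable unobserved characteristics, then links that form one at a time will fill a sparse network with copies of $H$. A method that selects subgraphs because they are abundant may therefore report nothing more than omitted variables.

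This raises a basic question. With no list and no model of the omitted variables, does a network contain any information about the subgraphs that generated it? We show that it does, and we characterize the formation rates that can be recovered.

We begin with the approaches that are already available.

\subsection{Alternative Approaches}

One literature extracts the building blocks of a network from data. Milo et al.\ (2002) compare subgraph counts with a null model. Wegner (2014), Young, Petri and Peixoto (2021) and Wegner and Olhede (2024) look for a parsimonious cover of the network by subgraphs. These methods are not designed to be robust to arbitrary unobserved characteristics. Recovery guarantees are known for unions of cliques placed uniformly at random (Bresler, Guo, Polyanskiy and Yao, 2025; Morgan and Guo, 2026), where nodes are ex ante identical.

A second literature asks whether clustering reflects a taste for transitive ties or unobserved homophily. Graham (2016) and Dano, Graham and Sbai Sassi (2026) allow unrestricted pair effects and use repeated observations of the network. Pelican and Graham (2022) test for strategic interaction in one network, controlling for degree heterogeneity and observed categories. Peixoto (2022) fits a block model together with a triadic closure process. This work concerns a specified form of interaction, and does not ask which of all possible configurations form directly.

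Finally, Bollob\'as, Janson and Riordan (2011) introduced random graphs in which subgraphs form with probabilities that depend on independent node types, and studied their components, degrees and subgraph counts. We use their construction. Their kernels are fixed functions scaled by a power of $n$, so that with bounded kernels the links alone produce few short cycles. We let the type space and kernels vary freely with $n$. This admits sparse latent space models (Hoff, Raftery and Handcock, 2002) of any dimension and geometry, and it is the source of the identification problem.

\subsection{Our Approach}

Section \ref{sec:model} sets out the model. Section \ref{sec:id} gives the characterization: the estimable linear combinations of formation rates are exactly those that add over blocks.

The positive half comes from comparing how two mechanisms scale. Keep a fraction $t$ of the nodes, and count the edges that can be completed to a given pattern using retained nodes. Directly formed subgraphs contribute a polynomial in $t$. Independently formed links contribute a function that still makes sense for $t>1$, because more types could have been drawn, and that function is bounded by the number of edges. We show that it is also analytic and controlled in a sector that does not depend on the model. The polynomial can therefore be separated from it.

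Section \ref{sec:est} turns this into an estimator. Its error is governed by a graph invariant that we call ear depth. We prove a lower bound that matches for cliques and for almost all graphs. We then find the exact range of densities at which the blocks can be selected without a list. Unobserved heterogeneity does not shrink that range. Section \ref{sec:app} gives two applications.

Section \ref{sec:ext} states the extrapolation theorem. When a pattern is completed by a single node, as for a triangle, the problem is a Poisson mixture problem of the kind studied by Good and Toulmin (1956). A general pattern needs several new nodes at once, and the number of completions is then far from Poisson. The theorem covers this case with no moment conditions.

\section{A Model of Subgraph Formation with Unobserved Types}\label{sec:model}

\subsection{Networks and Blocks}

The nodes are $1,\ldots,n$. Fix $m\geq 3$, and let $\mathcal H$ contain one graph from each isomorphism class of connected graphs with between $2$ and $m$ nodes. The two-node graph $L$ is a \emph{link}, and the other members of $\mathcal H$ are \emph{groups}. We use the word \emph{edge} for a connection whatever its origin. An \emph{embedding} is an injective map of nodes that sends edges to edges, and $\aut(H)$ is the number of automorphisms of $H$.

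A graph is \emph{2-connected} if it is connected, has at least three nodes, and stays connected when any one node is deleted. The \emph{blocks} of a connected graph are its maximal 2-connected subgraphs and its bridges. They partition its edges. A clique or a cycle is a single block. Two triangles that share a node are two blocks, and each edge of a star is a block.

\subsection{Types and Formation}

A \emph{model} consists of a probability space $(\mathcal X,\mu)$ and, for each $H\in\mathcal H$, a measurable function $\kappa_H:\mathcal X^{V(H)}\to[0,1]$ that is invariant under automorphisms of $H$. All of these may depend on $n$, and all are unknown. We write $W=\kappa_L$. The network forms as follows.
\begin{enumerate}
\item Types $X_1,\ldots,X_n$ are drawn independently from $\mu$.
\item Given the types, each copy of each $H\in\mathcal H$ on the $n$ nodes forms independently, with probability $\kappa_H$ evaluated at the types of its nodes.
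\item The researcher observes the union $G$ of the formed subgraphs, and possibly covariates $Z_i$, each a common measurable function of $X_i$.
\end{enumerate}
The \emph{formation rate} $\theta_H$ is the expected number of formed copies of $H$, divided by $n$. For $B$ equal to $L$ or 2-connected, the \emph{block rate} is
\[
\tau_B=\sum_{H\in\mathcal H}\theta_H\cdot\#\{\text{blocks of $H$ isomorphic to $B$}\}.
\]
If only links and 2-connected groups form, then $\tau_B=\theta_B$.

Let $\rho_1(x)$ be the expected number of formed subgraphs containing node $1$, given $X_1=x$. For $j\geq2$, let $\rho_j(x_1,\ldots,x_j)$ be the expected number of formed \emph{groups} containing nodes $1,\ldots,j$, given their types. For $1\leq d\leq\Delta$ and $0\leq\varepsilon\leq1$, the class $\M_n(m,d,\Delta,\varepsilon)$ consists of the models with
\begin{equation}\label{eq:deg}
\E\rho_1(X_1)\leq d,\qquad \sup\rho_1\leq\Delta,
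\end{equation}
\begin{equation}\label{eq:diffuse}
\sup\rho_j\leq\varepsilon\quad\text{for }2\leq j\leq m.
\end{equation}
Up to constants, $d$ and $\Delta$ bound the average and the largest expected degree. Condition (\ref{eq:diffuse}) says that types do not pin down who shares a group with whom. Groups may still be confined to communities that are a vanishing fraction of the population.\footnote{Without types, if a group on $v$ nodes forms with probability of order $n^{-h}$, then $\rho_2$ has order $n^{v-2-h}$. So a polynomially small $\varepsilon$ is the analogue of the condition $h>v-2$ in Theorem 3 of Chandrasekhar and Jackson (2025).} The condition does not involve $W$, which may equal one for some pairs of types.

For asymptotic statements, fix $\alpha\in(0,1)$ and put
\begin{equation}\label{eq:frame}
c=\frac{\min\{\alpha,1-\alpha\}}{4m+2},\qquad \M_n=\M_n(m,d_n,n^{c},n^{-\alpha}),\qquad 1\leq d_n\leq n^{c/2}.
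\end{equation}
This covers bounded, logarithmic and slowly growing polynomial degrees.

\subsection{Two Examples}

Suppose that each node lives in one of $n$ locations, chosen uniformly, and that two nodes link exactly when they share a location. No groups form, yet the network contains a number of cliques of each fixed size that is proportional to $n$. Now let triangles also form within locations, each with a fixed probability $\varepsilon$. The network is unchanged, while the triangle rate tends to $\varepsilon/6$. So $\varepsilon$ must vanish if rates are to be estimated.

Next, suppose that there is a Poisson number of clubs with mean $n$, that each node joins each club with probability $1/n$, and that members of a club are linked. Given the number of clubs, this is a model without groups. Unconditionally, the network is distributed as in a model without types in which cliques of all sizes form independently. So some bound on group size must exist, although Section \ref{sec:select} shows that the researcher need not know it.

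\section{Identification}\label{sec:id}

\subsection{The Challenge of Unobserved Types}

An isolated triangle could be a group, or it could be three nodes that share a location. No procedure can classify individual triangles. Their total rate is another matter.

Consider links and triangles, and ignore lower-order terms for the moment. Retain each node with probability $t$, and count ordered pairs of adjacent nodes that have a retained common neighbor. A link between types $x$ and $y$ has approximately a Poisson number of common neighbors, with mean $\Lambda(x,y)=n\int W(x,z)W(y,z)\,d\mu(z)$. An edge of a directly formed triangle has exactly one. The expected count per node is therefore approximately
\begin{equation}\label{eq:heur}
6\,\tau_{\rm triangle}\,t+n\iint W(x,y)\bigl(1-e^{-t\Lambda(x,y)}\bigr)\,d\mu(x)\,d\mu(y).
\end{equation}
The data reveal this function for $t\leq1$. It is analytic, and its second term is at most $d$ for every $t>0$. Its growth as $t\to\infty$ determines the triangle rate.

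Two new issues arise for other subgraphs. First, completing an edge to a four-cycle takes two nodes. Many completions can share a node, so there is no formula like (\ref{eq:heur}). Links alone can also produce far more four-cycles than there are edges. Second, a subgraph with a cut node may be imitated by a node whose type makes it likely to join each of the two halves separately. The first issue can be overcome and the second cannot.

\subsection{A General Characterization}

Call $a\in\mathbb R^{\mathcal H}$ \emph{block-additive} if, for every $H$, the coefficient $a_H$ is the sum of $a_B$ over the blocks $B$ of $H$, counted with multiplicity. Equivalently, $a\cdot\theta$ is a linear combination of block rates.

\begin{theorem}\label{thm:id}
Let $\M_n$ be as in (\ref{eq:frame}) and let $a\in\mathbb R^{\mathcal H}$.
\begin{itemize}
\item[(i)] If $a$ is block-additive, there is an estimator $\hat a_n$, computable in polynomial time from one network, with $\sup_{\M_n}\E|\hat a_n-a\cdot\theta|=O(d_n/\log n)$.
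\item[(ii)] Otherwise there is $c_1>0$ such that, for all large $n$, two models in $\M_n$ give exactly the same distribution of $G$ and have values of $a\cdot\theta$ that differ by at least $c_1d_n$.
\end{itemize}
\end{theorem}

Formation rates are at most $d_n$, so part (i) gives consistency on the natural scale and part (ii) rules it out. In particular, if all groups are 2-connected, every formation rate can be estimated. In contrast, the rate at which stars form is not identified, even from infinitely many independent networks.

\section{Estimation and Asymptotics}\label{sec:est}

\subsection{The Estimator}

We estimate a slightly more general quantity. For a measurable function $g$ of the covariates of $|V(B)|$ nodes, define
\[
\tau_B(g)=\frac1{n\,\aut(B)}\,\E\sum_{A}\sum_{\phi}g(Z_\phi),\qquad Z_\phi=(Z_{\phi(u)})_{u\in V(B)}.
\]
Here $A$ runs over formed subgraphs, and $\phi$ over isomorphisms from $B$ onto a block of $A$. Thus $\tau_B(1)=\tau_B$.

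The \emph{ear depth} $\gamma(B)$ of a 2-connected graph $B$ is the largest $\gamma$ for which there is a chain
\[
S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_\gamma=V(B)
\]
in which $S_0$ is an adjacent pair and the induced graph $B[S_k]$ is 2-connected for each $k\geq1$.\footnote{The name refers to the ear decompositions of Whitney (1932).} If $B$ has $v$ nodes, then $1\leq\gamma(B)\leq v-2$. Cycles have depth $1$ and cliques have depth $v-2$. Fix a longest chain and an ordering of $S_0$, and let $r_k=|S_k\setminus S_{k-1}|$.

Given $t=(t_1,\ldots,t_\gamma)\in(0,1/m]^\gamma$, run the following randomized search.
\begin{enumerate}
\item Give each node at most one \emph{role}, independently. Each $u\in S_k\setminus S_{k-1}$ is a role, and it is assigned with probability $t_k$.
\item For each ordered edge of $G$, map $S_0$ to that edge. For $k=1,\ldots,\gamma$, list the embeddings of $B[S_k]$ in $G$ that extend the current map and send each new $u$ to a node with role $u$. If the list is empty, stop with payoff $0$. Otherwise choose a member uniformly and continue.
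\item If a search reaches an embedding $\phi$ of $B$, its payoff is $g(Z_\phi)$.
\end{enumerate}
Let $Y(t)$ be the total payoff over all ordered edges. Each search keeps only one extension at each stage. This is what keeps the contribution of links bounded.

Choose an integer $K$. Theorem \ref{thm:ext} below supplies points $t^{(r)}_j$ and weights $\omega^{(r)}_j$, for $j=1,\ldots,K$, which depend only on $m$, $r$ and $K$. Define
\begin{equation}\label{eq:sigmahat}
\mathcal L f=\sum_{j_1,\ldots,j_\gamma}\Bigl(\prod_{k}\omega^{(r_k)}_{j_k}\Bigr)f\bigl(t^{(r_1)}_{j_1},\ldots,t^{(r_\gamma)}_{j_\gamma}\bigr),\qquad \hat\sigma_B(g)=\frac1n\mathcal L Y.
\end{equation}
For $B=L$ the search has no stages, and $\hat\sigma_L(g)$ is the sum of $g$ over ordered edges, divided by $n$.

The statistic $\hat\sigma_B$ estimates the rate of embeddings of $B$ inside formed subgraphs. It remains to subtract those that lie in larger blocks. For a 2-connected $B'$, let $g^{B'}(z)=\sum_\iota g(z\circ\iota)$, where $\iota$ runs over embeddings of $B$ in $B'$. Working down from the graphs with the most edges, set
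\begin{equation}\label{eq:tauhat}
\hat\tau_B(g)=\frac1{\aut(B)}\Bigl(\hat\sigma_B(g)-\sum_{B'}\hat\tau_{B'}(g^{B'})\Bigr),
\end{equation}
where the sum is over 2-connected $B'\in\mathcal H\setminus\{B\}$ that contain a copy of $B$. For fixed $m$, the running time is polynomial in $n$ and $K$.

\subsection{Rates of Convergence}

In the next statement, set $\gamma(L)=1$.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $m$, with the following property. For all $n,K\geq C$, every model in $\M_n(m,d,\Delta,\varepsilon)$, every $B\in\mathcal H$ that is a link or 2-connected, and every $g$ with $|g|\leq1$,
\[
\E\bigl|\hat\tau_B(g)-\tau_B(g)\bigr|\leq \frac{C\,d}{K^{\gamma(B)}}+C^K\Delta^{4m}\bigl(\varepsilon+n^{-1/2}\bigr).
\]
In particular, with $K=\lfloor c\log n/\log C\rfloor$, the error is $O\bigl(d_n(\log n)^{-\gamma(B)}\bigr)$ uniformly over $\M_n$.
\end{theorem}

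The leading term involves the average degree only, and it is linear in that degree. It does not depend on the dimension of the types, on any smoothness of $W$, or on the number of incidental copies of $B$.

The logarithmic rate belongs to the problem and not to the estimator.

\begin{theorem}\label{thm:lower}
Let $B\in\mathcal H$ be 2-connected with $v$ nodes. There is $c_2>0$ such that the following holds for all large $n$. Consider the two hypotheses
\begin{itemize}
\item[(a)] the model is in $\M_n$ and no groups form;
\item[(b)] the model is in $\M_n$, the only groups are copies of $B$, these form with a probability that does not depend on types, and $\tau_B\geq c_2d_n(\log n)^{-(v-2)}$.
\end{itemize}
For every test based on $G$, the two worst-case error probabilities sum to at least $0.9$. Consequently, whenever $\gamma(B)=v-2$,
\[
\inf_{\hat\tau}\ \sup_{\M_n}\ \E|\hat\tau-\tau_B|\asymp\frac{d_n}{(\log n)^{v-2}}.
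\]
\end{theorem}

The equality $\gamma(B)=v-2$ holds exactly when the nodes can be ordered so that the first two are adjacent and each later node has at least two earlier neighbors. This covers cliques, wheels, and a fraction of all labeled graphs on $v$ nodes that tends to one with $v$.\footnote{By a union bound, in almost every graph every three nodes have at least two common neighbors. Start with an edge, then list the common neighbors of its endpoints, and then list the remaining nodes.} Larger cliques are thus estimated at faster rates than triangles.

\subsection{Selecting the Subgraphs without a List}\label{sec:select}

Now suppose that $m$ is finite but unknown, and drop the restriction on degrees in (\ref{eq:frame}). Let $1\leq d_n\leq n^{1-\alpha}$ and $d_n\leq\Delta_n\leq d_nn^{o(1)}$. The \emph{support} of a model is the set of 2-connected $B$ with $\tau_B>0$. Let $\mathcal S_n(m,\delta)$ be the set of models in $\M_n(m,d_n,\Delta_n,n^{-\alpha})$ with $\tau_B\geq\delta d_n$ for each $B$ in the support. A selection rule maps $G$ to a set of graphs. It is \emph{universally consistent} if, for every $m$ and every $\delta>0$, it returns the support with probability tending to one uniformly over $\mathcal S_n(m,\delta)$.

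\begin{theorem}\label{thm:select}
A universally consistent selection rule exists if and only if $\log d_n/\log n\to0$. The condition remains necessary if all nodes are known to have the same type.
\end{theorem}

The rule keeps each $B$ with $\hat\tau_B>d_n/\sqrt{\log n}$, and lets the working size bound grow slowly. Once the degree is a power of $n$, long cycles can be traded for paths without reliable detection.

\section{Applications}\label{sec:app}

\subsection{Example 1: Can Latent Characteristics Explain the Network?}

Chandrasekhar and Jackson (2025) find that a small SUGM fits village networks better than several particular models with conditionally independent links. One may ask whether some richer latent space would have done as well. Theorem \ref{thm:upper} gives an asymptotic test against all such spaces at once. Reject when $\hat\tau_B>d_n/\sqrt{\log n}$ for some 2-connected $B\in\mathcal H$. By Markov's inequality, the size tends to zero uniformly over all models in $\M_n$ without groups. The power tends to one uniformly over models in $\M_n$ with $\tau_B\geq2d_n/\sqrt{\log n}$ for some such $B$.

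\subsection{Example 2: Groups across Social Boundaries}

They also compare how often links and triangles form within and across castes. Caste may be correlated with unrecorded traits such as kinship or occupation. In a model of links and triangles, take $g$ to indicate that all the nodes share a caste, or that they do not. Theorem \ref{thm:upper} gives consistent estimators of all four formation rates, whatever that correlation is. The function $g$ may equally depend on continuous covariates. These rates average over unobserved types, so interpreting them as preferences still requires an economic model.

\section{An Extrapolation Theorem for Exchangeable Arrays}\label{sec:ext}

Good and Toulmin (1956) asked how many new species a larger sample would reveal. Orlitsky, Suresh and Wu (2016) showed that the sample can be extrapolated by a logarithmic factor and no further. Klusowski and Wu (2020) apply related smoothing to node samples of chordal graphs. Polyanskiy and Wu (2019) treat extrapolation problems by complex analysis, as we do. Our search needs a version in which a discovery requires $r$ sampled items jointly.

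Let $(\xi_{i_1\ldots i_r})$ be a random array indexed by $\mathbb N^r$ with values in $[-1,1]\cup\{*\}$. An entry is \emph{feasible} if it is not $*$. Assume that the array is \emph{separately exchangeable}: its law is unchanged when any one of its $r$ indices is permuted. Independently of the array, draw independent Poisson variables $N_1,\ldots,N_r$ with means $s_1,\ldots,s_r$. Choose a feasible entry uniformly from the box $\prod_k\{1,\ldots,N_k\}$ and receive its value, or receive $0$ if there is none. Let $F(s_1,\ldots,s_r)$ be the expected payoff.

\begin{theorem}\label{thm:ext}
Let $1\leq r\leq m$. There is $C=C(m)$ such that, for every integer $K\geq C$, there are points $t_1,\ldots,t_K\in(0,1/m]$ and real weights $\omega_1,\ldots,\omega_K$ satisfying
\begin{itemize}
\item[(i)] $\sum_j|\omega_j|\leq C^K$;
\item[(ii)] $\sum_j\omega_jt_j^{r}=1$, and $\sum_j\omega_jt_j^{k}=0$ for $r<k\leq m$;
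\item[(iii)] $\bigl|\sum_j\omega_jF(\nu t_j,\ldots,\nu t_j)\bigr|\leq C/K$ for every separately exchangeable array and every $\nu>0$.
\end{itemize}
\end{theorem}

The same weights extract a coefficient from a polynomial and nearly annihilate every function that comes from an exchangeable array. The proof bounds $F$ in one complex variable at a time, and then obtains a joint bound on a sector of opening $\pi/r$. That step is a version of the Malgrange--Zerner flat tube argument (see Epstein, 1966). We prove what we need directly in Appendix \ref{app:ext}, where the weights are constructed.

\section{Concluding Remarks}

Under the conditions studied here, one network reveals the rates of the blocks that generated it, with no list of candidates and no model of unobserved heterogeneity. No other linear function of the formation rates is identified. The cost of this generality is a logarithmic rate. Polynomial rates, such as those of Chandrasekhar and Jackson (2025), therefore require restrictions on heterogeneity.

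Three questions remain. When $\gamma(B)<v-2$, as for cycles of length at least four, our upper and lower bounds have different powers of $\log n$. For a known size bound, we have not optimized the degree exponent $c$. Finally, the constants in our estimator are large, and we make no claim about its performance in networks of a few hundred nodes.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., R. Yuster and U. Zwick (1995): ``Color-coding,'' \emph{Journal of the ACM}, 42.

Bollob\'as, B., S. Janson and O. Riordan (2011): ``Sparse random graphs with clustering,'' \emph{Random Structures and Algorithms}, 38.

Boucheron, S., G. Lugosi and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

Bresler, G., C. Guo, Y. Polyanskiy and A. Yao (2025): ``Partial and exact recovery of a random hypergraph from its graph projection,'' arXiv:2502.14988.

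Chandrasekhar, A. G. and M. O. Jackson (2025): ``A network formation model based on subgraphs,'' \emph{Review of Economic Studies}; arXiv:1611.07658.

Dano, K., B. S. Graham and Y. Sbai Sassi (2026): ``Homophily and transitivity in dynamic network formation,'' arXiv:2609.14049.

Epstein, H. (1966): ``Some analytic properties of scattering amplitudes in quantum field theory,'' in \emph{Axiomatic Field Theory}, Gordon and Breach.

Feld, S. L. (1981): ``The focused organization of social ties,'' \emph{American Journal of Sociology}, 86.

Good, I. J. and G. H. Toulmin (1956): ``The number of new species, and the increase in population coverage, when a sample is increased,'' \emph{Biometrika}, 43.

Graham, B. S. (2016): ``Homophily and transitivity in dynamic network formation,'' NBER Working Paper 22186.

Hoff, P. D., A. E. Raftery and M. S. Handcock (2002): ``Latent space approaches to social network analysis,'' \emph{Journal of the American Statistical Association}, 97.

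Klusowski, J. M. and Y. Wu (2020): ``Estimating the number of connected components in a graph via subgraph sampling,'' \emph{Bernoulli}, 26.

Milo, R., S. Shen-Orr, S. Itzkovitz, N. Kashtan, D. Chklovskii and U. Alon (2002): ``Network motifs: Simple building blocks of complex networks,'' \emph{Science}, 298.

Morgan, A. and C. Guo (2026): ``Achievability of heterogeneous hypergraph recovery from its graph projection,'' arXiv:2603.01268.

Orlitsky, A., A. T. Suresh and Y. Wu (2016): ``Optimal prediction of the number of unseen species,'' \emph{Proceedings of the National Academy of Sciences}, 113.

Peixoto, T. P. (2022): ``Disentangling homophily, community structure, and triadic closure in networks,'' \emph{Physical Review X}, 12.

Pelican, A. and B. S. Graham (2022): ``An optimal test for strategic interaction in social and economic network formation between heterogeneous agents,'' arXiv:2009.00212.

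Polyanskiy, Y. and Y. Wu (2019): ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616.

Rudin, W. (1987): \emph{Real and Complex Analysis}, third edition, McGraw-Hill.

Teicher, H. (1960): ``On the mixture of distributions,'' \emph{Annals of Mathematical Statistics}, 31.

Wegner, A. E. (2014): ``Subgraph covers: An information theoretic approach to motif analysis in networks,'' arXiv:1406.1414.

Wegner, A. E. and S. C. Olhede (2024): ``Nonparametric inference of higher order interaction patterns in networks,'' arXiv:2403.15635.

Whitney, H. (1932): ``Non-separable and planar graphs,'' \emph{Transactions of the American Mathematical Society}, 34.

Wu, Y. and P. Yang (2019): ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Annals of Statistics}, 47.

Young, J.-G., G. Petri and T. P. Peixoto (2021): ``Hypergraph reconstruction from network data,'' \emph{Communications Physics}, 4.

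}

\appendix

\section{Proofs}

Constants $C$ depend only on $m$ unless we say otherwise, and may change from line to line. We prove Theorem \ref{thm:upper} first. Until its proof is complete, fix a model in $\M_n(m,d,\Delta,\varepsilon)$, a graph $B$ and a function $g$ with $|g|\leq1$.

A \emph{trail of length $q$ from node $i$} is a sequence of distinct formed subgraphs $A_1,\ldots,A_q$ in which each $A_s$ meets
\[
V_s=\{i\}\cup V(A_1)\cup\cdots\cup V(A_{s-1}).
\]
It is \emph{closing} if some $A_s$ is a group with at least two nodes in $V_s$.

\begin{lem}\label{lem:count}
The expected number of trails of length $q$ from $i$ is at most $C_q\Delta^q$. The expected number of closing ones is at most $C_q\varepsilon\Delta^{q-1}$. Here $C_q$ depends only on $m$ and $q$.
\end{lem}

\begin{proof}
Each expectation is a sum, over potential sequences, of the expected product of the formation probabilities. Fix $A_1,\ldots,A_{q-1}$ and condition on the types in $V_q$. Sum over all $A_q$ that meet $V_q$ in a given nonempty set $J$, and integrate out the types of the new nodes. If $|J|=1$, the result is at most $\Delta$. If $|J|\geq2$, groups contribute at most $\varepsilon$ and links contribute at most $1\leq\Delta$. There are at most $2^{qm}$ sets $J$. Repeat for $A_{q-1},\ldots,A_1$. For closing trails, sum over the index of a closing step and use the bound $\varepsilon$ at that step.
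\end{proof}

Let $G^0$ be the graph of formed links. Let $Y^0(t)$ be the total payoff when the search is run in $G^0$, and let $Y^A(t)$ be the total payoff when it is run in a formed group $A$ alone. We use the same roles in all these searches. To couple the choices, give each ordered pair of nodes an independent random ranking of the potential maps at each stage, and let its search take the first listed one.\footnote{Assigning roles at random is the color-coding device of Alon, Yuster and Zwick (1995).}

\begin{lem}\label{lem:split}
For every $t$,
\[
\E\Bigl|Y(t)-Y^0(t)-\sum_{\text{groups }A}Y^A(t)\Bigr|\leq Cn\varepsilon\Delta^{2m+1}
\qquad\text{and}\qquad \var\,Y(t)\leq Cn\Delta^{8m}.
\]
\end{lem}

\begin{proof}
Call a formed group $A$ \emph{entangled} if two distinct nodes of $A$ are joined by a path of length at most $m$ in the union of the other formed subgraphs. Call a formed subgraph \emph{clean} if none of its nodes is within distance $m$, in $G$, of a node of an entangled group.

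Every unclean subgraph $A'$ belongs to a closing trail of length at most $2m+2$. To see this, start at one end of the path that entangles a nearby group $A$. List the subgraphs that supply this path, then $A$, then subgraphs that supply a shortest path from $A$ to $A'$, and then $A'$, omitting repeats. By Lemma \ref{lem:count}, the expected number of unclean subgraphs is at most $Cn\varepsilon\Delta^{2m+1}$.

Let $e$ be an edge of a clean subgraph $A'$. No other formed subgraph contains $e$, since one of the two would be an entangled group. Let $D\subseteq G$ be 2-connected, contain $e$, and have at most $m$ nodes. Suppose that $D$ contains an edge of a formed group $A$. Then $A$ is not entangled. If $D$ also had an edge outside $A$, the two edges would lie on a common cycle of $D$. A maximal run of edges outside $A$ on that cycle would entangle $A$. Hence $D\subseteq A$, and so $A=A'$.

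It follows that $D\subseteq A'$ if $A'$ is a group, and $D\subseteq G^0$ if $A'$ is a link. Every map listed in a search from $e$ has such a $D$ as its image. So the search from $e$ in $G$ coincides with the search in $A'$ or in $G^0$, respectively. Payoffs are bounded by one, and the first bound follows.

For the variance we use the Efron--Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Y$ is a function of independent variables and $Y_{-i}$ does not depend on the $i$th, then $\var\,Y\leq\sum_i\E(Y-Y_{-i})^2$. Let the $i$th variable consist of $X_i$, the role of $i$, the uniform variables deciding formation of subgraphs whose largest node is $i$, and the rankings of pairs whose first node is $i$. Compute $Y_{-i}$ after deleting every formed subgraph that contains $i$.

Let $U_i$ be the set of nodes within distance $2m$ of $i$. Only searches that start inside $U_i$ are affected, so $|Y-Y_{-i}|\leq2|U_i|^2$. Any four nodes of $U_i$ are covered by $i$ and a trail from $i$ of length at most $8m$. Lemma \ref{lem:count} gives $\E|U_i|^4\leq C\Delta^{8m}$.
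\end{proof}

\begin{lem}\label{lem:links}
If $B$ is 2-connected, then
\[
\frac1n\bigl|\mathcal L\,\E Y^0\bigr|\leq CdK^{-\gamma(B)}+C^K\Delta^{m+1}n^{-1/2}.
\]
\end{lem}

\begin{proof}
Consider a link whose endpoints have types $x,y$, together with $k$ other nodes. Let the other nodes have independent types and roles, and let the remaining links form according to $W$. Write $f_k(t;x,y)$ for the expected payoff of the search from the given link. Then
\begin{equation}\label{eq:EY0}
\frac1n\E Y^0(t)=(n-1)\,\E\bigl[W(X_1,X_2)f_{n-2}(t;X_1,X_2)\bigr],\qquad (n-1)\,\E W(X_1,X_2)\leq d.
\end{equation}

We first replace $n-2$ by a Poisson variable $N$ with that mean. An extra node can affect the search only if a path of at most $m$ links joins it to an endpoint. Since $\int W(x,y)\,d\mu(y)\leq\Delta/(n-1)$ for every $x$,
\[
|f_{k+1}-f_k|\leq4\sum_{l=1}^mk^{l-1}\Bigl(\frac{\Delta}{n-1}\Bigr)^l\leq\frac{C\Delta^m}{n}\Bigl(1+\frac kn\Bigr)^m.
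\]
Sum over $k$ between $n-2$ and $N$, and apply the Cauchy--Schwarz inequality. With $\bar f=\E f_N$, this gives $|\bar f-f_{n-2}|\leq C\Delta^mn^{-1/2}$, uniformly in $t,x,y$.

With $N$ other nodes, the sets of nodes holding the different roles are independent Poisson samples. For a bounded function $h$ on $\mathcal X^{S_k}$, define a function $Q_k(t_k)h$ on $\mathcal X^{S_{k-1}}$ as follows. Given the types of the nodes selected so far, run stage $k$ and take the expectation of $h$ at the types of all the selected nodes, counting failure as $0$. Stage $k$ examines only nodes with new roles and links incident to such nodes. None of these was examined earlier. Therefore
\[
\bar f(t;\cdot)=Q_1(t_1)\cdots Q_\gamma(t_\gamma)g,
\]
where $g$ is viewed as a function of types.

Fix the types on $S_{k-1}$ and a function $h$ with $|h|\leq1$. Take an infinite independent supply of candidates for each of the $r_k$ new roles. To each choice of one candidate per role, assign the value of $h$ if all the required links are present, and assign $*$ otherwise. This array is separately exchangeable, and $Q_k(t_k)h$ is its function $F$ with every argument equal to $(n-2)t_k$. By Theorem \ref{thm:ext}(iii), the linear operator
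\[
\bar Q_k=\sum_j\omega_j^{(r_k)}Q_k\bigl(t_j^{(r_k)}\bigr)
\]
has norm at most $C/K$ for the supremum norm. Hence $|\mathcal L\bar f|=|\bar Q_1\cdots\bar Q_\gamma g|\leq(C/K)^\gamma$. The absolute weights in $\mathcal L$ sum to at most $C^K$, so (\ref{eq:EY0}) gives the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
Let $\sigma_B(g)=n^{-1}\E\sum_A\sum_\phi g(Z_\phi)$, where $A$ runs over formed subgraphs and $\phi$ over all embeddings of $B$ in $A$.

Suppose that $B$ is 2-connected. Fix a formed group $A$ and an ordered edge in it. Consider an assignment of roles to the other nodes of $A$ in which $n_k$ nodes have a role from stage $k$ and $n_0$ have none. Its probability is
\[
\Bigl(1-\sum_kr_kt_k\Bigr)^{n_0}\prod_kt_k^{n_k}.
\]
The search can succeed only if $n_k\geq r_k$ for every $k\geq1$. If equality holds for every $k$, it succeeds exactly when the assignment describes an embedding of $B$. So $n^{-1}\E\sum_AY^A(t)$ is a polynomial in which the exponent of $t_k$ always lies between $r_k$ and $m$, and the coefficient of $\prod_kt_k^{r_k}$ is $\sigma_B(g)$. By Theorem \ref{thm:ext}(ii), $\mathcal L$ maps this polynomial to $\sigma_B(g)$.

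Lemmas \ref{lem:split} and \ref{lem:links} and Theorem \ref{thm:ext}(i) now give
\begin{equation}\label{eq:sigmaerr}
\E|\hat\sigma_B(g)-\sigma_B(g)|\leq CdK^{-\gamma(B)}+C^K\Delta^{4m}(\varepsilon+n^{-1/2}).
\end{equation}
For $B=L$, the variable $Y^0+\sum_AY^A$ has mean exactly $n\sigma_L(g)$, so (\ref{eq:sigmaerr}) follows from Lemma \ref{lem:split} alone.

Every embedding of $B$ in $A$ lies in exactly one block of $A$. Sorting embeddings by that block gives
\[
\sigma_B(g)=\aut(B)\,\tau_B(g)+\sum_{B'}\tau_{B'}(g^{B'}),
\]
with $B'$ as in (\ref{eq:tauhat}). Each such $B'$ has more edges than $B$, and $|g^{B'}|\leq m^m$. Also $\gamma(B')\geq\gamma(B)$. This is clear for $B=L$. Otherwise, a chain for $B$ gives a chain for $B'$ once $V(B')$ is appended if necessary. Downward induction on the number of edges, using (\ref{eq:sigmaerr}) and linearity in $g$, proves the stated bound.

For the last assertion, the choice of $K$ gives $C^K\leq n^c$. The second term is then at most $n^{(4m+1)c}(n^{-\alpha}+n^{-1/2})\leq2n^{-c}$.
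\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:id}}]
If $a$ is block-additive, then $a\cdot\theta=\sum_Ba_B\tau_B$, and (i) follows from Theorem \ref{thm:upper}.

Otherwise, take a graph $H$ with the fewest edges at which block-additivity fails. It has a cut node $u$. So $H=H_1\cup H_2$, where $H_1$ and $H_2$ are connected, have at least one edge each, and share only $u$. By minimality, $a_H\neq a_{H_1}+a_{H_2}$.

Let $\lambda=d_n/(5m)$, and let the type space be $\Omega=[2,3]^2\times[1,2]$. A node $i$ of type $x$ draws independent Poisson numbers of
\begin{itemize}
\item copies of $H_1$, with mean $\lambda(x_1-x_3)$;
\item copies of $H_2$, with mean $\lambda(x_2-x_3)$;
\item pairs consisting of a copy of $H_1$ and a copy of $H_2$, with mean $\lambda x_3$.
\end{itemize}
Every copy, including each member of a pair, places $u$ at $i$ and places its other nodes by an independent uniform injection into the remaining nodes. The union of a pair counts as one formed subgraph. It is connected, has at most $m$ nodes, and is a copy of $H$ with probability $1-O(1/n)$.

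Given the types, the numbers of draws that produce the various potential subgraphs are independent Poisson variables. Each mean $\nu$ depends only on the subgraph and the types of its nodes, equivariantly under relabeling. We therefore have a model, with formation probabilities $1-e^{-\nu}$. A node makes at most $5\lambda$ draws on average, so $\rho_1\leq5m\lambda=d_n$. Given all types, the expected number of draws containing two specified nodes is $O(d_n/n)$. So the model lies in $\M_n$ for large $n$, for any type distribution on $\Omega$. Each $\nu$ is $O(d_n/n)=o(1)$, and hence
\begin{equation}\label{eq:atheta}
a\cdot\theta=\lambda\,\E\bigl[a_{H_1}x_1+a_{H_2}x_2+(a_H-a_{H_1}-a_{H_2})x_3\bigr]+o(d_n).
\end{equation}

The law of $G$ depends only on the joint law of the total numbers $N_1,N_2$ of copies of $H_1,H_2$ drawn by one node, paired or not. Given the type,
\[
\E\bigl[(1+y_1)^{N_1}(1+y_2)^{N_2}\mid x\bigr]=\exp\{\lambda(x_1y_1+x_2y_2+x_3y_1y_2)\}.
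\]
As a function of $x$, this is annihilated by $\mathcal D=\partial_3-\lambda^{-1}\partial_1\partial_2$. So are $1$, $x_1$ and $x_2$, while $\mathcal Dx_3=1$.\footnote{The mechanism is analogous to the failure of identification for normal mixtures over both mean and variance (Teicher, 1960).}

Fix a nonzero smooth $\varphi\geq0$, compactly supported in the interior of $\Omega$, with $|\partial_3\varphi|+5m|\partial_1\partial_2\varphi|\leq1$. Put $\psi=-\partial_3\varphi-\lambda^{-1}\partial_1\partial_2\varphi$. Then $|\psi|\leq1$, and integration by parts gives $\int f\psi=\int\varphi\,\mathcal Df$ for smooth $f$. Thus $1+\psi$ and $1-\psi$ are probability densities on $\Omega$ that give the same law of $(N_1,N_2)$, and so the same law of $G$. By (\ref{eq:atheta}), their values of $a\cdot\theta$ differ by $2\lambda(a_H-a_{H_1}-a_{H_2})\int\varphi+o(d_n)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
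We match moments of Poisson intensities, in the spirit of Wu and Yang (2019). The latent structure consists of foci in the sense of Feld (1981).

\emph{Step 1: weights.} Let $K=\lceil3\log_2n\rceil$. For $1\leq j\leq K$, put
\[
\lambda_j=\frac{j^2}{4vK},\qquad w_j=2(-1)^{j-1}\binom{2K}{K+j}\Big/\binom{2K}{K}.
\]
The finite difference of order $2K$ of a polynomial of lower degree vanishes. So $\sum_{j=-K}^K(-1)^j\binom{2K}{K+j}j^{2l}=0$ for $0\leq l<K$. Moreover, $|w_j|/2=\prod_{i=1}^j(1-j/(K+i))\leq e^{-j^2/(2K)}$. Thus
\begin{equation}\label{eq:w}
\sum_jw_j=1,\qquad\sum_jw_j\lambda_j^l=0\quad(1\leq l<K),\qquad|w_j|e^{2v\lambda_j}\leq2.
\end{equation}

\emph{Step 2: two random models.} For $J\subseteq V(B)$, a \emph{focus} of kind $(j,J)$ gives each node at most one role in $J$, independently. Each role has probability $(\lambda_j/n)/(1+|J|\lambda_j/n)$. Given a finite collection of independent foci, let a node's type be its list of roles. Let $W=1$ if the two nodes hold roles in a common focus that are adjacent in $B$, and $W=0$ otherwise.

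Let $\tau=c_3d_nK^{2-v}$, where $c_3>0$ is a small constant, and put
\[
s_{j,J}=n\tau(-1)^{v-|J|}w_j\lambda_j^{-v}(1+|J|\lambda_j/n)^n.
\]
In the first random model, the numbers of foci of the different kinds are independent Poisson variables with means $\max\{s_{j,J},0\}$, and no groups form. In the second, the means are $\max\{-s_{j,J},0\}$, and each copy of $B$ forms with probability $1-\exp\{-\aut(B)\tau n^{1-v}\}$. In the second model, $\tau_B=\tau(1+o(1))$.

\emph{Step 3: the mixtures are close.} An \emph{assignment} is a map from a set of nodes to $V(B)$. Consider one that has $k$ nodes and image $R$. A focus of kind $(j,J)$ produces it with probability
\[
\mathbf 1\{R\subseteq J\}\,(\lambda_j/n)^k(1+|J|\lambda_j/n)^{-n}.
\]
The groups in the second model can be generated by adding a Poisson number, with mean $\tau n^{1-v}$, of each bijective assignment. In both mixtures, then, the assignments occur independent Poisson numbers of times, and $G$ is the same function of these numbers.

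Since $\sum_{J\supseteq R}(-1)^{v-|J|}=\mathbf 1\{R=V(B)\}$, the two means for our assignment differ by
\[
\mathbf 1\{R=V(B)\}\,\tau n^{1-k}\Bigl(\sum_jw_j\lambda_j^{k-v}-\mathbf 1\{k=v\}\Bigr).
\]
By (\ref{eq:w}), this vanishes unless $k\geq v+K$. There are at most $(nv)^k/k!$ assignments with $k$ nodes. The total variation distance between the mixtures is at most the sum of the absolute differences of the means, which is at most
\[
n\tau v^v\sum_j|w_j|\sum_{l\geq K}\frac{(v\lambda_j)^l}{l!}\leq n\tau v^v2^{-K}\sum_j|w_j|e^{2v\lambda_j}\leq2Kv^vn\tau2^{-K}\to0.
\]

\emph{Step 4: membership in $\M_n$.} Write $\lambda(f)$ for the parameter of a focus $f$. Links contribute at most $D(x)=v\sum_f\lambda(f)$ to $\rho_1(x)$, where the sum is over the foci in which type $x$ has a role. Given the collection of foci,
\[
\log\E e^{D(X_1)}\leq\sum_f\frac{v\lambda(f)}n\bigl(e^{v\lambda(f)}-1\bigr)\leq T:=\frac{v^2}n\sum_f\lambda(f)^2e^{v\lambda(f)},
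\]
where the sums are now over all foci. In either random model, (\ref{eq:w}) and $v\geq3$ give
\[
\E T\leq v^22^v\tau\sum_j|w_j|e^{2v\lambda_j}\lambda_j^{2-v}\leq v^22^{v+2}\tau(4vK)^{v-2}\leq d_n/100
\]
if $c_3$ is small. So $T\leq d_n/2$ with probability at least $0.98$. On that event, $\E D(X_1)\leq d_n/2$ by Jensen's inequality, and
\[
\Pr\bigl(D(X_1)>n^c/2\bigr)\leq e^{(d_n-n^c)/2}=o(1/n).
\]
Set $W$ to zero whenever either type has $D>n^c/2$. This changes the law of $G$ by $o(1)$. Groups contribute at most $v\tau\leq d_n/2$ to $\rho_1$, and at most $C\tau/n$ to each $\rho_j$ with $j\geq2$. The modified models are therefore in $\M_n$ for large $n$.

Each mixture is thus within $0.02+o(1)$ of a mixture of models satisfying (a) or (b), respectively, for a suitable $c_2$. By Step 3, the worst-case errors of any test sum to at least $0.96-o(1)$. Thresholding an estimator at $\tfrac12c_2d_n(\log n)^{2-v}$ gives a test, so Markov's inequality gives the lower bound on the risk. Theorem \ref{thm:upper} gives the matching upper bound when $\gamma(B)=v-2$.
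\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:select}}]
Suppose that $d_n=n^{o(1)}$, so that $\Delta_n=n^{o(1)}$. For each fixed $m$, Theorem \ref{thm:upper} and Markov's inequality give an integer $n_m$ with the following property. For $n\geq n_m$ and every model in $\M_n(m,d_n,\Delta_n,n^{-\alpha})$, all the errors $|\hat\tau_B-\tau_B|$ are at most $d_n/\sqrt{\log n}$, with probability at least $1-1/m$. Take $n_m$ strictly increasing. At sample size $n$, use the largest $m$ with $n_m\leq n$, and select the 2-connected $B$ with $\hat\tau_B>d_n/\sqrt{\log n}$. The classes are nested in $m$, so this rule is universally consistent.

Conversely, suppose that $d_n\geq n^{\beta}$ along a subsequence, for some $\beta>0$. Fix an integer $k\geq\max\{4,4/\beta\}$, and put $N=nd_n$. Then $d_n^k\geq N^2$ along the subsequence. Constants in the rest of the proof depend on $k$.

Let $\mathsf P_j$ be the path with $j$ edges, and let $\mathsf C$ be the cycle with $k$ edges. Put $b_0=1/(4k^3)$. For $0\leq s\leq b_0/(2k)$, set
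\[
b_{\mathsf C}=s,\qquad b_{\mathsf P_{k-1}}=b_0-ks,\qquad b_{\mathsf P_{k-2}}=b_0+ks,\qquad b_{\mathsf P_j}=b_0\quad(1\leq j\leq k-3).
\]
For each of these graphs $H$, let each copy $A$ form with probability $p_A=1-e^{-\lambda_A}$, where $\lambda_A$ is $Nb_H$ divided by the number of potential copies of $H$. No other subgraphs form, and there are no types. Since $\sum_Hb_H\leq1/(4k^2)$, we have $\rho_1\leq d_n$ and $\rho_j\leq d_n/n\leq n^{-\alpha}$ for $j\geq2$. The support is empty at $s=0$. For fixed $s>0$ it is $\{\mathsf C\}$, with $\tau_{\mathsf C}=sd_n(1+o(1))$.

Let $f$ be the indicator of an isomorphism-invariant set of networks. For a fixed graph $D$ on the nodes, put $u(D)=\E[f(G\cup D)-f(G)]$. This depends only on $s$ and the isomorphism class of $D$. Differentiating the product measure gives
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\E f(G)=N\bigl\{u(\mathsf C)-k\,u(\mathsf P_{k-1})+k\,u(\mathsf P_{k-2})\bigr\}.
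\end{equation}

For a nonempty set $S$ of potential subgraphs, let
\[
\nabla_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,u\Bigl(\bigcup_{A\in R}A\Bigr).
\]
Let $I_A$ indicate that $A$ forms. Over subgraphs with $p_A>0$, the products $\prod_{A\in S}(I_A-p_A)/\sqrt{p_A(1-p_A)}$ are orthonormal. The coefficient of $f(G)$ on the product indexed by $S$ is $\nabla_S\prod_{A\in S}\sqrt{p_A/(1-p_A)}$. Since $p_A/(1-p_A)\geq\lambda_A$, Bessel's inequality gives
\[
\sum_S\nabla_S^2\prod_{A\in S}\lambda_A\leq1.
\]
All relabelings of $S$ have the same $\nabla_S$. If $S$ consists of the $k$ links of a $k$-cycle, the sum of $\prod_{A\in S}\lambda_A$ over its relabelings has order $d_n^k\geq N^2$. If $S$ consists of $j$ node-disjoint paths, with $2\leq j\leq k$, that sum has order $N^j\geq N^2$. In both cases $\nabla_S=O(1/N)$, uniformly in $f$ and $s$.

The first case says that
\[
\sum_{D\subseteq\mathsf C}(-1)^{k-|D|}u(D)=O(1/N),
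\]
where $D$ runs over sets of edges. The second says that, for $D\neq\mathsf C$, the value $u(D)$ is the sum of $u$ over the paths that are components of $D$, up to $O(1/N)$. Substitute the second statement in the first.

An arc with $l\leq k-2$ edges is a component of $D$ exactly when it is present and its two adjacent edges are absent. The other $k-l-2$ edges are free, so the signs cancel unless $l=k-2$. The $k$ arcs of length $k-2$ have sign $+$, and the $k$ arcs of length $k-1$ have sign $-$. Hence the expression in braces in (\ref{eq:deriv}) is $O(1/N)$.

All these laws are invariant under relabeling, so total variation distance between them is attained on an invariant set. By (\ref{eq:deriv}), the laws at $0$ and $s$ are within distance $Cs$. Fix $s>0$ with $Cs\leq1/2$. Far enough along the subsequence, both models lie in $\mathcal S_n(k,s/2)$, and they have different supports. Every rule errs with probability at least $1/4$ under one of them.
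\end{proof}

\section{Proof of the Extrapolation Theorem}\label{app:ext}

\subsection{A Bound on a Sector}

We use the Phragm\'en--Lindel\"of principle in the following form (Rudin, 1987, Theorem 12.9, rescaled). Let $h$ be analytic on a neighborhood of a closed horizontal strip of width less than $\pi$, with $|h(\zeta)|\leq\exp(Ae^{|\Re\zeta|})$ there for some $A$. If $|h|\leq M$ on the boundary of the strip, then $|h|\leq M$ throughout it.

\begin{lem}\label{lem:sector}
The function $F$ extends to an entire function on $\mathbb C^r$, and
\[
|F(s,\ldots,s)|\leq\frac1{\cos(r\arg s)}\qquad\text{whenever }s\neq0\text{ and }|\arg s|<\frac{\pi}{2r}.
\]
\end{lem}

\begin{proof}
Conditioning on the Poisson variables gives
\[
F(s_1,\ldots,s_r)=\sum_{n_1,\ldots,n_r\geq0}a_{n_1\ldots n_r}\prod_k\frac{e^{-s_k}s_k^{n_k}}{n_k!},\qquad|a_{n_1\ldots n_r}|\leq1.
\]
So $F$ is entire and $|F|\leq\exp(2\sum_k|s_k|)$.

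First fix $s_2,\ldots,s_r>0$ and condition on $N_2,\ldots,N_r$. The slices obtained by fixing $i_1$ form an infinite exchangeable sequence. By de Finetti's theorem we may condition further so that they are independent and identically distributed. Give each entry an independent uniform priority in $[0,1]$, and select the feasible entry with the smallest priority. This is a uniform choice.

For one slice, let $\pi_0$ be the smallest priority of a feasible entry, with $\pi_0=\infty$ if there is none. The function $M(y)=\Pr(\pi_0\leq y)$ is continuous on $[0,1]$, and $M(0)=0$. Let $\bar\xi(y)\in[-1,1]$ be the expected value of the corresponding entry given $\pi_0=y$. A slice with $\pi_0=y$ wins when no other slice has a smaller priority. With a Poisson number of slices, the conditional expected payoff is therefore
\[
\int_0^1\bar\xi(y)\,s_1e^{-s_1M(y)}\,dM(y).
\]
On $\Re s_1>0$, this expression is analytic and has modulus at most $|s_1|/\Re s_1$. Average over the conditioning and apply the identity theorem. We obtain $|F|\leq1/\cos(\arg s_1)$ when $\Re s_1>0$ and the other arguments are positive. The same holds for each coordinate.

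Now let $s_k=R_ke^{i\vartheta_k}$, with $R_k>0$, $\vartheta_k\geq0$ and $\vartheta=\sum_k\vartheta_k<\pi/2$. We claim that $|F(s_1,\ldots,s_r)|\leq1/\cos\vartheta$, and argue by induction on the number of positive $\vartheta_k$. The case of at most one has been proved. If, say, $\vartheta_1,\vartheta_2>0$, consider
\[
h(\zeta)=F\bigl(R_1e^{\zeta},\,R_2e^{i(\vartheta_1+\vartheta_2)-\zeta},\,s_3,\ldots,s_r\bigr),\qquad0\leq\Im\zeta\leq\vartheta_1+\vartheta_2.
\]
On either boundary line the angles still sum to $\vartheta$, and one fewer is positive. So $|h|\leq1/\cos\vartheta$ there. The growth bound on $F$ allows us to apply the Phragm\'en--Lindel\"of principle, and $\zeta=i\vartheta_1$ gives the claim. Take all the $s_k$ equal. Negative angles follow by complex conjugation.
\end{proof}

\subsection{Construction of the Weights}

\begin{proof}[{\bf Proof of Theorem \ref{thm:ext}}]
Let $b=m^r$ and $\eta=A/K$, where $A=A(m)$ is chosen below. Take $K$ large enough that $m\eta\leq b/2$. For $j=1,\ldots,K$, define
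\[
z_j=b\Bigl(1+\frac jK\Bigr),\qquad t_j=(z_j+\eta)^{-1/r}\leq\frac1m,\qquad\Pi(z)=\prod_{j=1}^K\frac{z_j-z}{z_j+z}.
\]

\emph{Step 1: approximate evaluation.} Let $h$ be analytic near the closed right half-plane, with $|h|\leq1$ on that half-plane. For $0<x\leq b/2$, put
\[
\ell_x(h)=\sum_j\frac{2x\,\Pi(x)}{(x^2-z_j^2)\,\Pi'(z_j)}\,h(z_j).
\]
Apply the residue theorem to $2x\,h(z)/\{(x^2-z^2)\Pi(z)\}$ on the right half-plane. The poles are $x$ and the $z_j$, and the function is $O(|z|^{-2})$ at infinity. This gives
\[
h(x)-\ell_x(h)=\frac{\Pi(x)}{\pi}\int_{-\infty}^{\infty}\frac{x}{x^2+y^2}\,\frac{h(iy)}{\Pi(iy)}\,dy.
\]
Since $|\Pi(iy)|=1$ and $z_j\leq2b$,
\begin{equation}\label{eq:eval}
|h(x)-\ell_x(h)|\leq\Pi(x)\leq e^{-Kx/(2b)}.
\end{equation}
In particular, $|\ell_x(h)|\leq2$. Also,
\[
|\Pi'(z_j)|=\frac1{2z_j}\prod_{l\neq j}\frac{|z_l-z_j|}{z_l+z_j}\geq\frac{(j-1)!\,(K-j)!}{4b\,(4K)^{K-1}}\geq C^{-K}.
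\]
So the absolute values of the coefficients of $\ell_x$ sum to at most $C^K$.

\emph{Step 2: exactness on monomials.} For $r\leq k\leq m$, let $h_k(z)=\{\eta/(z+\eta)\}^{1+k/r}$. These functions satisfy the hypotheses of Step 1. By (\ref{eq:eval}), the square matrix
\[
\bigl(\ell_{l\eta}(h_k)\bigr),\qquad1\leq l\leq m-r+1,\quad r\leq k\leq m,
\]
is entrywise within $e^{-A/(2b)}$ of the matrix $\bigl((1+l)^{-1-k/r}\bigr)$. The latter is a Vandermonde matrix in the distinct numbers $(1+l)^{-1/r}$ with rescaled rows, so it is invertible. Fix $A$ large enough that the former has an inverse bounded in terms of $m$. There are then real numbers $c_l$ with $\sum_l|c_l|\leq C$ and
\[
\sum_lc_l\,\ell_{l\eta}(h_k)=\mathbf 1\{k=r\}\qquad(r\leq k\leq m).
\]

For a function $f$ of $t$, write
\[
\tilde f(z)=\frac{\eta}{z+\eta}\,f\bigl((z+\eta)^{-1/r}\bigr),
\]
using principal powers. Since $\tilde f(z_j)$ is a multiple of $f(t_j)$, we may define real weights $\omega_j$ by
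\[
\sum_j\omega_jf(t_j)=\eta\sum_lc_l\,\ell_{l\eta}(\tilde f).
\]
Step 1 gives (i). If $f(t)=t^k$, then $\tilde f=\eta^{-k/r}h_k$, so the right side is $\eta^{1-k/r}\mathbf 1\{k=r\}$. This gives (ii).

\emph{Step 3: exchangeable arrays.} Let $f(t)=F(\nu t,\ldots,\nu t)$. For $\Re z\geq0$, Lemma \ref{lem:sector} gives
\[
|\tilde f(z)|\leq\frac{\eta}{|z+\eta|}\cdot\frac{|z+\eta|}{\Re z+\eta}\leq1.
\]
So $\tilde f$ satisfies the hypotheses of Step 1, and $\bigl|\sum_j\omega_jf(t_j)\bigr|\leq2\eta\sum_l|c_l|\leq C/K$. This gives (iii).
\end{proof}

\end{document}
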